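# Random Fourier Features on Convex Domains: the Bochner Radius and Vector Balancing

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Fourier features rest on Bochner's theorem, which requires positive definiteness on all of $\mathbb R^d$. A kernel used on normalized data only has to be positive definite on a bounded set. We determine how large that set must be for Fourier features to work in the worst case. Let the data lie in a symmetric convex body $X$, and consider continuous shift-invariant kernels that are positive definite on a dilate $RY$ of another symmetric convex body. We prove that the critical value of $R$ is the vector balancing constant of $(X,Y)$, up to factors polylogarithmic in $d$. When both bodies are the $\ell_p$ ball, it is $\Theta(d^{\max(1/2,1/p)})$. Below the critical value, even signed Fourier features become exponentially expensive. For the Euclidean ball and $2\le R\le c\sqrt d$, the worst-case total weight needed for uniform error $1/2$ is $\exp(\Theta(d/R^2))$. We also construct shift-invariant kernels on the Euclidean ball that have bounded, polynomial-time random features of small bias, although Fourier features need superpolynomial weight. The hard kernels are purpose-built and are not radial.

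## 1 Introduction

Explicit feature maps let a kernel machine be trained and evaluated as a linear model. For a shift-invariant kernel $K(x-y)$, the standard map is that of Rahimi and Recht [1], which samples frequencies from the Fourier transform of $K$. This requires $K$ to be positive definite on the whole space, including regions that the data never visit.

Pennington, Yu and Kumar [2] showed that the distinction matters. On the unit sphere, polynomial kernels are shift-invariant and positive definite, yet they have no exact Fourier sampling distribution. Their remedy was to approximate the kernel by one that does. Liu et al. [3] later allowed signed spectral measures. These methods succeed on particular radial kernels, and they leave open whether such an approximation is available in general.

The exact version of this problem is classical. Krein [4] proved that a continuous positive definite function on an interval extends to the line. Calderón and Pepinsky [5] and Rudin [6] showed that extension can fail in two or more dimensions, while radial functions on a Euclidean ball always extend [7]. See [8] for a survey. Approximate versions have been studied for sum-of-squares hierarchies, where the error on the sphere decays quadratically in the degree [9], and by recent work to fourth order [10]. For feature maps, a constant error is acceptable and the dimension is large. We therefore ask: *on how large a set must a kernel be positive definite before Fourier features are guaranteed to approximate it?*

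The answer comes from discrepancy theory. The vector balancing constant $\mathrm{vb}(X,Y)$ is the least $r$ such that every finite sequence of vectors in $X$ has a signed sum in $rY$. For data in $X$, we show that positive definiteness is needed on $\mathrm{vb}(X,Y)\cdot Y$ and no further, up to logarithmic factors. For $\ell_2$-normalized data this means a ball of radius of order $\sqrt d$, and no choice of norm gives a smaller order. To our knowledge, neither this characterization nor the Euclidean threshold was known.

Section 3.1 proves the lower bound. It transfers the parity construction of Grigoriev [13] and Schoenebeck [14] to an arbitrary convex body, by turning Banaszczyk's volume bound [11] into a count of lattice points. Section 3.2 proves the upper bound by combining classical tapering [15] with an ellipsoid theorem of Dadush, Nikolov, Talwar and Tomczak-Jaegermann [12]. Section 4 removes the logarithms for the usual norms. Section 5 shows that normalization can make a non-Fourier map superpolynomially cheaper than Fourier sampling.

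## 2 Background: Fourier features and signed measures

Throughout, $c$ and $C$ are positive absolute constants, and $\asymp$ means equality up to such constants. We write $|\cdot|$ for the Euclidean norm and $B_p$ for the $\ell_p$ unit ball. A *body* is a compact, convex, origin-symmetric subset of $\mathbb R^d$ with nonempty interior. The norm with unit ball $Y$ is $\|\cdot\|_Y$.

Let $\mathcal P(\Omega)$ be the set of continuous even functions $K:\mathbb R^d\to[-1,1]$ with $K(0)=1$ such that $[K(x_i-x_j)]$ is positive semidefinite for all $x_1,\dots,x_n\in\Omega$. For a finite signed measure $\nu$, put
$$\hat\nu(z)=\int\cos\langle w,z\rangle\,d\nu(w).$$
We call its total variation $\|\nu\|$ the *weight*.

**Theorem 1** (Bochner; see [1]). *A continuous real even function is positive definite on $\mathbb R^d$ exactly when it equals $\hat\nu$ for a finite, symmetric, non-negative measure $\nu$.*

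Draw $w$ from $|\nu|/\|\nu\|$, let $\varsigma(w)$ be the sign of $\nu$ at $w$, and draw $b$ uniformly from $[0,2\pi]$. Then
$$2\|\nu\|\,\varsigma(w)\cos(\langle w,x\rangle+b)\cos(\langle w,y\rangle+b)\tag{1}$$
has mean $\hat\nu(x-y)$ and second moment between $\frac12\|\nu\|^2$ and $\frac32\|\nu\|^2$. Thus $\|\nu\|^2$ governs the number of samples needed. Ordinary Fourier features are the case of a probability measure.

For real $\psi\in L^2(\mathbb R^d)$, we write
$$\tau_\psi(z)=\int\psi(t)\psi(t+z)\,dt$$
for its autocorrelation. This function is continuous, even and positive definite.

## 3 Shift-invariant kernels on a convex body

Let the data lie in a body $X$, and define
$$\mathrm{err}(K,\nu)=\sup_{z\in 2X}|K(z)-\hat\nu(z)|.$$
For $d\ge2$, every $z\in2X$ is a difference of two points of $\partial X$. The error is therefore the same for data normalized to $\|x\|_X=1$.

Fix a second body $Y$. For $R$ with $X\subset RY$ and $0<\varepsilon<1$, the worst-case bias and the worst-case weight are
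$$\beta(R)=\sup_{K\in\mathcal P(RY)}\ \inf_{\nu\text{ probability}}\mathrm{err}(K,\nu),\qquad M_\varepsilon(R)=\sup_{K\in\mathcal P(RY)}\inf\{\|\nu\|:\mathrm{err}(K,\nu)\le\varepsilon\}.$$
The *Bochner radius* is
$$R^*(X,Y)=\inf\{R:\ X\subset RY,\ \beta(R)\le 1/2\}.$$

**Definition 1.** A kernel $K$ is *$H$-hard* if $\mathrm{err}(K,\nu)\ge1-\|\nu\|/H$ for every signed measure $\nu$, and $\mathrm{err}(K,\nu)\ge1$ whenever $\nu$ is supported on at most $H$ points.

The second condition allows arbitrary frequencies and arbitrarily large weights, all chosen with knowledge of $K$.

The geometry enters through Banaszczyk's volume bound,
$$V=V(X,Y)=\max_{1\le k\le d}\ \max_{u_1,\dots,u_k\in X}\ \mathrm{vol}_k\Big\{a\in\mathbb R^k:\sum_i a_iu_i\in Y\Big\}^{-1/k}.\tag{2}$$
The volume in (2) equals $\frac1{k!}\int e^{-\|\sum a_iu_i\|_Y}da$. It is lower semicontinuous in the $u_i$ by Fatou's lemma, so the maximum is attained. It is infinite for dependent vectors, so a maximizing tuple is linearly independent. Taking $k=1$ shows that $X\subset 2VY$. It is known [11, 12] that
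$$cV\le\mathrm{vb}(X,Y)\le CV\log(2d).\tag{3}$$

**Theorem 2.** *Let $X,Y\subset\mathbb R^d$ be bodies with $X\subset RY$.*

1. *If $R\le cV$, then $\mathcal P(RY)$ contains an $\exp(cV/R)$-hard kernel.*
2. *The bias satisfies $\beta(R)\le C(V/R)^2\log^5(2d)$.*
3. *If $2X\subset RY$, then $\log M_\varepsilon(R)\le C\big(1+(V/R)^2\log^5(2d)\big)\log(2/\varepsilon)$.*

Parts 1 and 2, together with (3), give the characterization.

**Corollary 1.** *For all bodies $X,Y\subset\mathbb R^d$, we have $cV\le R^*(X,Y)\le CV\log^{5/2}(2d)$. Consequently,*
$$\frac{c\,\mathrm{vb}(X,Y)}{\log(2d)}\le R^*(X,Y)\le C\,\mathrm{vb}(X,Y)\log^{5/2}(2d).$$

### 3.1 Obstructions

We will prescribe random signs for $K$ at many lattice vectors. Any contradiction among these signs will involve a sum too long to fit inside the domain. The first lemma is the equivalence-class argument of [13, 14].

Let $G$ be $\mathbb Z$ or $\mathbb Z/2$. For $n\in G^m$, write $|n|_1$ for the $\ell_1$ norm or the Hamming weight, respectively. For $\sigma\in\{\pm1\}^m$, write $\sigma^n=\prod_j\sigma_j^{n_j}$.

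**Lemma 1.** *Let $T:G^m\to G^k$ be a homomorphism, $W\subset G^k$ and $L\ge1$. Suppose that*
$$Tn\ne0\ \text{ for }0<|n|_1\le2L,\qquad Tn\notin W\ \text{ for }L<|n|_1\le2L.\tag{4}$$
*Given $\sigma$, set $\kappa(Tn)=\sigma^n$ for $|n|_1\le L$, and set $\kappa=0$ elsewhere. Then $[\kappa(a-a')]_{a,a'\in S}$ is positive semidefinite for every finite $S$ with $S-S\subset W$.*

*Proof.* The first condition makes $\kappa$ well defined. For $a,a'\in S$, write $a\sim a'$ if $\kappa(a-a')\ne0$. Suppose $a-a'=Tn$ and $a'-a''=Tn'$, with $|n|_1,|n'|_1\le L$. Then $T(n+n')\in W$ and $|n+n'|_1\le2L$, so $|n+n'|_1\le L$. Hence $\sim$ is an equivalence relation, and within a class
$$\kappa(a-a'')=\kappa(a-a')\,\kappa(a''-a').$$
Fixing one $a'$ in each class shows that the matrix is block diagonal, with positive semidefinite blocks of rank one. □

The next lemma passes from the lattice to $\mathbb R^d$. Let $\Omega$ be bounded, and let $U:\mathbb R^k\to\mathbb R^d$ be linear and injective. Let $Q$ be a bounded set of positive measure with $(Q-Q)\cap U\mathbb Z^k=\{0\}$. Let $\psi$ vanish outside $Q$ and satisfy $\|\psi\|_2=1$. Put
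$$W=\{a\in\mathbb Z^k:\ Ua\in\Omega-\Omega+Q-Q\}.\tag{5}$$

**Lemma 2.** *Let $\kappa:\mathbb Z^k\to[-1,1]$ be even, with $\kappa(0)=1$. Suppose that $[\kappa(a-a')]_{a,a'\in S}$ is positive semidefinite whenever $S-S\subset W$. Then*
$$K(z)=\sum_{a\in\mathbb Z^k}\kappa(a)\,\tau_\psi(z-Ua)\tag{6}$$
*belongs to $\mathcal P(\Omega)$ and satisfies $K(Ua)=\kappa(a)$.*

*Proof.* The sum is locally finite, so $K$ is continuous and even. The identity $K(Ua)=\kappa(a)$ holds because $\tau_\psi$ vanishes at the nonzero lattice points. Let $F$ be a fundamental domain for translation by $U\mathbb Z^k$. Unfolding the integral shows that
$$K(x-y)=\int_F\sum_{a,a'}\kappa(a-a')\,\psi(x-t-Ua)\,\psi(y-t-Ua')\,dt.$$
For fixed $x$ and $t$, at most one $a$ contributes, so Cauchy–Schwarz gives $|K|\le1$. For $x,y\in\Omega$, all contributing indices lie in $S_t=\{a:t+Ua\in\Omega-Q\}$, and $S_t-S_t\subset W$. Each integrand is therefore a positive semidefinite kernel on $\Omega$. □

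**Proposition 1.** *There is an absolute constant $s_0$ with the following property. Let $s$ be an integer with $s_0\le s\le k/32$. Suppose that the set $W$ in (5) has at most $2^{k/100}$ residues modulo $2$. Suppose also that $Ua\in2X$ for every $a\in\{0,1\}^k$ with exactly $s$ ones. Then $\mathcal P(\Omega)$ contains a $2^{s/8}$-hard kernel of the form (6).*

*Proof.* Put $h=\lfloor k/s\rfloor$, $L=\lfloor h/32\rfloor\ge1$ and $m=\lceil k2^{s/2}\rceil$. Fix $s$ disjoint blocks of $h$ coordinates. Choose $a_1,\dots,a_m\in\{0,1\}^k$ independently, each by placing a single one uniformly and independently in every block. Define $Tn=\sum_jn_ja_j\bmod 2$.

We first verify (4) for the residues of $W$. Let $|n|_1=t$, and let $\xi_1,\dots,\xi_h$ be independent signs. By Fourier inversion on $(\mathbb Z/2)^h$ and Khintchine's inequality, a block of $Tn$ takes any given value with probability at most
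$$E\Big|\frac1h\sum_i\xi_i\Big|^t\le(t/h)^{t/2}.$$
For $1\le t\le2L$ we have $t/h\le1/16$. Also $m/h\le4s2^{s/2}$. The expected number of $n$ of weight $t$ with a given image is therefore at most
$$\binom mt\Big(\frac th\Big)^{ts/2}\le\Big[\frac{em}{h}\Big(\frac th\Big)^{s/2-1}\Big]^t\le\big[64es\,2^{s/2}4^{-s}\big]^t\le2^{-st}.$$
Since $s(L+1)\ge k/64$, condition (4) fails with probability at most $2\cdot2^{-s}+2\cdot2^{k/100-k/64}$. This is less than $1$ when $s_0$ is large.

Fix vectors $a_j$ for which (4) holds, and put $z_j=Ua_j\in2X$. Apply Lemma 1, pull $\kappa$ back to $\mathbb Z^k$, and apply Lemma 2. For *every* $\sigma\in\{\pm1\}^m$, we obtain $K\in\mathcal P(\Omega)$ with $K(z_j)=\sigma_j$ for all $j$.

Now choose $\sigma$ uniformly, and let $\eta=2^{-s/8}$. We claim that with probability greater than $1/2$,
$$\Big|\frac1m\sum_j\sigma_j\cos\langle\theta,a_j\rangle\Big|\le\eta\quad\text{for all }\theta\in\mathbb R^k.\tag{7}$$
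Each $a_j$ has $s$ ones, so it suffices to prove the bound $\eta/2$ on a grid of spacing at most $\eta/s$ in the torus $(\mathbb R/2\pi\mathbb Z)^k$. Such a grid has at most $(7s/\eta)^k\le e^{sk}$ points. By Hoeffding's inequality, the failure probability is at most $2\exp(sk-k2^{s/4}/8)<1/2$. Applying (7) with $\theta=U^\top w$ gives
$$\mathrm{err}(K,\nu)\ge\frac1m\sum_j\sigma_j\big(K(z_j)-\hat\nu(z_j)\big)\ge1-\eta\|\nu\|.\tag{8}$$

Finally, let $\nu$ be supported on at most $D=\lfloor2^{s/8}\rfloor$ points. Each value $\hat\nu(z_j)$ is a polynomial of degree $s+1$ in $N=(2k+1)D$ variables, namely the weights and the sines and cosines of the coordinates of each $U^\top w$. Warren's theorem [16] states that $m\ge N$ real polynomials of degree at most $\Delta$ in $N$ variables realize at most $(4e\Delta m/N)^N$ sign vectors in $\{\pm1\}^m$. Here $N/m\le3\cdot2^{-3s/8}$, so this number is at most $2^{m/2}$ when $s_0$ is large.

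Some $\sigma$ therefore satisfies (7) and is not one of these sign vectors. For that $\sigma$, every such $\nu$ has $\sigma_j\hat\nu(z_j)\le0$ for some $j$, and so has error at least $1$. □

It remains to find a lattice with few points in the domain. The extremal vectors in (2) provide one.

**Lemma 3.** *Let $u_1,\dots,u_k$ attain (2), and let $P=\{a\in\mathbb R^k:\sum_ia_iu_i\in Y\}$. For all $t,\delta>0$,*
$$\big|\mathbb Z^k\cap(tP+[-\delta,\delta]^k)\big|\le(1+2\delta)^k\big(1+\sqrt{t/V}\big)^{2k}.$$

*Proof.* Let $S\subset[k]$ have size $j$, and let $\pi_S$ be the coordinate projection. The Rogers–Shephard inequality [17] states that
$$\mathrm{vol}_j(\pi_SP)\,\mathrm{vol}_{k-j}(P\cap\mathbb R^{S^c})\le\binom kj\mathrm{vol}_k(P).$$
We have $\mathrm{vol}_k(P)=V^{-k}$. By maximality in (2), the section has volume at least $V^{-(k-j)}$. Hence $\mathrm{vol}_j(\pi_SP)\le\binom kjV^{-j}$.

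Placing a unit cube around each lattice point bounds the count by the volume of $tP$ plus a cube of side $1+2\delta$. Adding the edges of this cube one at a time, that volume is
$$\sum_{S}(1+2\delta)^{k-|S|}\,t^{|S|}\,\mathrm{vol}_{|S|}(\pi_SP)\le(1+2\delta)^k\sum_j\binom kj^2\Big(\frac tV\Big)^j.$$
The last sum is at most the square of $\sum_j\binom kj(t/V)^{j/2}$. □

*Proof of Theorem 2, part 1.* Take the vectors of Lemma 3. Put
$$s=\Big\lfloor\frac{V}{3\cdot10^6R}\Big\rfloor,\qquad\delta=10^{-3},\qquad Ua=\frac1s\sum_ia_iu_i.$$
If $R\le cV$, then $s\ge s_0$. Since $X\subset RY$, the set $P$ contains the $k$-dimensional $\ell_1$ ball of radius $1/R$. This gives $V\le Rk/2$, and so $s\le k/32$. By convexity, $Ua\in X$ whenever $a\in\{0,1\}^k$ has $s$ ones.

Let $\Omega=RY$ and $Q=U[-\delta/2,\delta/2]^k+Q'$. Here $Q'$ is a ball in the orthogonal complement of the range of $U$, small enough that $Q'-Q'\subset RY$. Then $W\subset3RsP+[-\delta,\delta]^k$. Since $3Rs/V\le10^{-6}$, Lemma 3 gives $|W|\le e^{0.004k}\le2^{k/100}$. Proposition 1 now applies. □

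### 3.2 Tapered Fourier features

Multiplying by an autocorrelation turns local positivity into global positivity. This is the lag window of spectral estimation [15], and a continuous counterpart of the kernel method in [9].

**Lemma 4.** *Let $K\in\mathcal P(\Omega)$, and let $\psi\in L^2$ vanish outside $\Omega$. Then $K\tau_\psi=\hat\nu$ for a symmetric non-negative measure $\nu$ of weight $\|\psi\|_2^2$. If $\psi$ is Lipschitz and compactly supported with $\|\psi\|_2=1$, then*
$$|K(z)-\hat\nu(z)|\le\tfrac12\|\partial_z\psi\|_2^2.$$

*Proof.* For arbitrary $x_i\in\mathbb R^d$ and $\alpha_i\in\mathbb R$,
$$\sum_{i,j}\alpha_i\alpha_j(K\tau_\psi)(x_i-x_j)=\int\sum_{i,j}\alpha_i\psi(x_i+t)\,\alpha_j\psi(x_j+t)\,K\big((x_i+t)-(x_j+t)\big)\,dt.$$
Only points $x_i+t\in\Omega$ contribute, so the integrand is non-negative and Theorem 1 applies. The error bound follows from $|K|\le1$ and
$$1-\tau_\psi(z)=\tfrac12\|\psi-\psi(\cdot+z)\|_2^2\le\tfrac12\|\partial_z\psi\|_2^2.\qquad\square$$

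When the taper is far from $1$, we divide it out and pay in weight.

**Lemma 5.** *Let $f\in\mathcal P(\mathbb R^d)$ satisfy $f\ge1/e$ on $2X$, and let $a>0$. Let $\psi$ vanish outside $\Omega$, with $\|\psi\|_2\le1$ and*
$$(1-\varepsilon/2)f^a\le\tau_\psi\le f^a\quad\text{on }2X.$$
*Then every $K\in\mathcal P(\Omega)$ admits a signed measure $\nu$ with $\mathrm{err}(K,\nu)\le\varepsilon$ and $\log\|\nu\|\le C(a+\log(2/\varepsilon))$.*

*Proof.* Write $(1-v)^{-a}=\sum_jc_jv^j$. The coefficients are non-negative, and $\sum_jc_j\,0.8^j=5^a$. Let $J$ be the least integer with $0.8^J5^a\le\varepsilon/2$, and set
$$\Phi=\sum_{j\le J}c_j(1-f)^j.\tag{9}$$
On $2X$ we have $0\le1-f\le0.8^2$, so $0\le f^{-a}-\Phi\le0.8^J5^a$. Hence $1-\varepsilon\le\tau_\psi\Phi\le1$ there, and $K\tau_\psi\Phi$ is within $\varepsilon$ of $K$.

The function $1-f$ is the transform of a symmetric measure of weight at most $2$. Weights are submultiplicative under convolution. By Lemma 4, $K\tau_\psi\Phi$ therefore has weight at most $\sum_{j\le J}c_j2^j\le2.5^J5^a$. □

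**Algorithm 1: Tapered Fourier features**

> **Input:** a kernel $K\in\mathcal P(RY)$, a window $\psi$ supported in $RY$, and a number of features $D$.
>
> 1. Define $\nu$ by $\hat\nu=K\tau_\psi$ for ordinary features, or by $\hat\nu=K\tau_\psi\Phi$ for signed features.
> 2. Sample $D$ independent pairs $(w,b)$ as in Section 2.
> 3. Estimate $K(x-y)$ by the average of (1) over these pairs.

We bound the bias and weight of this procedure. The cost of sampling from $\nu$ depends on how $K$ is given, and we do not analyze it.

To choose the window, let $g$ be a standard Gaussian vector and put $\ell(A)=(E\|Ag\|_Y^2)^{1/2}$. Jensen's inequality gives $\|Av\|_Y\le\ell(A)|v|$. The next lemma is due to Dadush et al. [12]. The Supplementary Material proves it in the form used here.

**Lemma 6.** *There is an invertible matrix $A$ with $\ell(A)\le1$ and*
$$\Lambda:=\max_{u\in X}|A^{-1}u|\le CV\log^{5/2}(2d).$$

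Parts 2 and 3 of Theorem 2 follow from Lemma 6 and the next proposition.

**Proposition 2.** *Let $A$ be invertible with $\ell(A)\le1$, and let $\Lambda=\max_{u\in X}|A^{-1}u|$. Then $\beta(R)\le96\Lambda^2/R^2$. If $2X\subset RY$, then also*
$$\log M_\varepsilon(R)\le C(1+\Lambda^2/R^2)\log(2/\varepsilon).$$

*Proof.* Let $\gamma$ be the density of $Ag/4$, and put $\psi_0(x)=\sqrt{\gamma(x)}\,(1-\|x\|_Y)_+$. By Markov's inequality, $\|Ag/4\|_Y\le1/2$ with probability at least $3/4$. Thus $\|\psi_0\|_2^2\ge3/16$. Moreover,
$$\|\partial_z\psi_0\|_2\le\|\partial_z\sqrt\gamma\|_2+\|z\|_Y=2|A^{-1}z|+\|z\|_Y\le3|A^{-1}z|.$$
Dilate $\psi_0$ by $R$ and normalize it. Since $|A^{-1}z|\le2\Lambda$ on $2X$, Lemma 4 gives the first claim.

For the second claim, put
$$t=\frac{R}{2\big(1+\sqrt{2\log(2/\varepsilon)}\big)}.$$
Gaussian concentration gives $\|tAg\|_Y\le R/2$ with probability at least $1-\varepsilon/2$. Now let $\gamma$ be the density of $tAg$, and take $\psi=\sqrt\gamma\,1_{RY}$. Completing the square gives the exact formula
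$$\tau_\psi(z)=\exp\Big(-\frac{|A^{-1}z|^2}{8t^2}\Big)\Pr\Big[tAg+\frac z2\in RY\ \text{ and }\ tAg-\frac z2\in RY\Big].$$
For $z\in2X$ we have $\|z/2\|_Y\le R/2$, so the probability is at least $1-\varepsilon/2$. Apply Lemma 5 with $f(z)=\exp(-|A^{-1}z|^2/(4\Lambda^2))$ and $a=\Lambda^2/(2t^2)$. □

## 4 Approximation error for the usual norms

For the standard normalizations, the logarithms in Theorem 2 can be removed.

**Theorem 3.** *Let $Y=X$.*

1. *Every body satisfies $c\sqrt d\le R^*(X,X)\le Cd$. Uniformly in $1\le p\le\infty$, we have $R^*(B_p,B_p)\asymp d^{\max(1/2,1/p)}$.*
2. *If $X=B_2$ and $2\le R\le c\sqrt d$, then $\log M_{1/2}(R)\asymp d/R^2$. The lower bound is witnessed by an $\exp(cd/R^2)$-hard kernel with Lipschitz constant at most $C\sqrt d/R$.*
3. *If $X=B_1$ and $4\le R\le cd$, then $\log M_{1/2}(R)\asymp d/R$.*

Parts 2 and 3 show that the powers $(V/R)^2$ and $V/R$ in Theorem 2 both occur. The exponent in part 1 is also that of the separation modulus of $\ell_p^d$, which Naor [18] studies by related volumetric and spectral methods.

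*Proof.* We use the normalized window proportional to $\prod_i\cos(\pi x_i/(2h))$ on $[-h,h]^d$. It satisfies
$$\|\partial_z\psi\|_2=\frac{\pi|z|}{2h}.\tag{10}$$

*Part 1.* Draw $u_1,\dots,u_d$ independently and uniformly from $X$, and let $\Sigma$ be their common covariance. Then $E\det(u_1,\dots,u_d)^2=d!\det\Sigma$. The Gaussian has the largest entropy for a given covariance, so $\det\Sigma\ge(2\pi e)^{-d}\mathrm{vol}(X)^2$. Taking $k=d$ in (2) yields $V(X,X)\ge c\sqrt d$.

The coordinate vectors give $V(B_p,B_p)\ge\mathrm{vol}(B_p)^{-1/d}\ge cd^{1/p}$. The lower bounds now follow from Corollary 1.

For the upper bound, $RB_p$ contains the cube with $h=Rd^{-1/p}$. On $2B_p$ we have $|z|\le2d^{\max(0,1/2-1/p)}$. Lemma 4 and (10) give
$$\beta(R)\le\frac{\pi^2}{2}\cdot\frac{d^{\max(1,2/p)}}{R^2}.$$
For a general body, John's theorem lets us assume $d^{-1/2}B_2\subset X\subset B_2$. Taking $h=R/d$ then gives $\beta(R)\le\pi^2d^2/(2R^2)$.

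*Part 2.* The upper bound is Proposition 2 with $A=I/\sqrt d$. For the lower bound, use Proposition 1 with
$$k=d,\qquad s=\Big\lfloor\frac{10^{-4}d}{16R^2}\Big\rfloor,\qquad U=\frac{I}{\sqrt s},\qquad Q=U[-\tfrac18,\tfrac18]^d.$$
Here $s_0\le s\le d/32$, and $|Ua|=1$ for every zero-one vector $a$ with $s$ ones. A vector of $W$ lies in $2R\sqrt s\,B_2+[-\frac14,\frac14]^d$. It therefore has at most $16R^2s\le10^{-4}d$ nonzero entries. The number of residues modulo $2$ is at most $\sum_{i\le10^{-4}d}\binom di\le2^{d/100}$, as required.

Use the cosine window on $Q$. The terms of (6) then have disjoint supports, and each is $4\pi\sqrt s$-Lipschitz by (10). This proves the Lipschitz bound.

*Part 3.* The lower bound follows from Theorem 2 and $V\ge cd$. For the upper bound, let $\zeta$ have independent exponential coordinates of mean $t=R/(8d)$. Let $\gamma$ be its density, and take $\psi=\sqrt\gamma\,1_{RB_1}$. Writing $z_+$ and $z_-$ for the coordinatewise positive and negative parts, direct integration gives
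$$\tau_\psi(z)=e^{-\|z\|_1/(2t)}\Pr\big[\zeta+z_+\in RB_1\ \text{ and }\ \zeta+z_-\in RB_1\big].$$
For $\|z\|_1\le2\le R/2$, Markov's inequality shows that the probability is at least $3/4$. Apply Lemma 5 with $\varepsilon=1/2$, $a=8d/R$ and the Laplace kernel $f(z)=e^{-\|z\|_1/2}$. □

## 5 A compact map beyond Fourier features

The kernels of Section 3.1 can have very long descriptions, so they might be difficult for every efficient method. We now construct kernels that are easy for another method. Its features first decode the normalized input and then apply a Fourier feature to the residual.

**Theorem 4.** *Let $X=B_2$ and $d=q^2$ with $q$ prime. Let $R\ge1$ and $0<\varepsilon<1$, and suppose that*
$$r=\big\lfloor10^{-7}q\min(\varepsilon,R^{-2})\big\rfloor\ge12.$$
*Then there is a kernel $K\in\mathcal P(RB_2)$, specified by these parameters and $\mathrm{poly}(d)$ bits, with the following properties.*

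1. *There is a random function $F:B_2\to[-\sqrt2,\sqrt2]$ such that $|E\,F(x)F(y)-K(x-y)|\le\varepsilon$ for all $x,y\in B_2$. Evaluating $F$ takes $\mathrm{poly}(d)$ arithmetic operations and one cosine.*
2. *Every signed measure satisfies $\mathrm{err}(K,\nu)\ge1-\|\nu\|d^{-r/8}$.*

For example, take $R=d^{1/8}$ and $\varepsilon=d^{-1/4}$, with $d$ large. Averaging $D$ independent products $F(x)F(y)$ gives mean squared error at most $d^{-1/2}+4/D$ for each pair. Fourier features with bias $1/2$ need weight at least $\exp(cd^{1/4}\log d)$.

*Proof.* We use DeVore's vectors [19]. For each of the $m=q^{r+1}$ polynomials $f$ of degree at most $r$ over $\mathbb F_q$, let $a_f\in\{0,1\}^{\mathbb F_q^2}$ indicate its graph. The unit vectors $z_f=a_f/\sqrt q$ have pairwise inner products between $0$ and $\mu=r/q$. For $n\in\mathbb Z^m$, write $Zn=\sum_fn_fz_f$.

*The kernel.* Put $L=100R^2$. If $|n|_1\le2L$, then $\mu|n|_1\le1/2$, and so
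$$|Zn|^2\ge|n|^2-\mu|n|_1^2\ge|n|_1/2.\tag{11}$$
Let $\rho=\varepsilon/256$ and $U=I/\sqrt q$. Let $\psi$ be the cosine window on the cube $Q$ with half-side $h=\rho/(2\sqrt d)$. Then $Q-Q\subset\rho B_2$, so $|Ua|\le3R$ for all $a\in W$. By (11), condition (4) holds over $\mathbb Z$ for $Tn=\sum_fn_fa_f$. For any signs $\sigma$, Lemmas 1 and 2 give
$$K(z)=\sum_{|n|_1\le L}\sigma^n\,\tau_\psi(z-Zn)\ \in\ \mathcal P(RB_2).\tag{12}$$
The terms have disjoint supports because $4h<1/\sqrt q$.

*The lower bound.* Choose the $\sigma_f$ to be $8d$-wise independent uniform signs. To do so, index them by distinct elements of a binary field of size between $m$ and $2m$, and take one bit of the value of a random polynomial of degree less than $8d$. This uses $\mathrm{poly}(d)$ bits and allows evaluation in $\mathrm{poly}(d)$ time.

Put $\eta=m^{-1/4}$. The hypothesis $r\ge12$ implies $m^{1/4}\ge32d\ge7q$. For a fixed $\theta$, Khintchine's inequality for the moment of order $8d$ gives
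$$\Pr\Big[\Big|\frac1m\sum_f\sigma_f\cos\langle\theta,a_f\rangle\Big|>\frac\eta2\Big]\le\Big(\frac{32d}{\eta^2m}\Big)^{4d}\le m^{-d}.$$
The grid used for (7) now has at most $(7q/\eta)^d\le m^{d/2}$ points. Hence some choice of signs satisfies (7), and therefore (8). Since $\eta\le d^{-r/8}$, this proves part 2.

*The features.* Draw $t$ uniformly from $[-\frac14,\frac14]$, and let $n_f(x)$ be the integer nearest to $\langle x,z_f\rangle+t$. Independently draw a uniform phase $b$ and a frequency $w$ from the spectral distribution of $\tau_\psi$, which has i.i.d. coordinates. Define
$$F(x)=\sqrt2\,\sigma^{n(x)}\cos\big(\langle w,x-Zn(x)\rangle+b\big).$$

For $|x|\le1$, the vector $n(x)$ has entries in $\{0,\pm1\}$ and is supported on $H(x)=\{f:|\langle x,z_f\rangle|\ge1/4\}$. The Gram matrix of these $z_f$ has norm at most $1+\mu|H(x)|$. Thus $|H(x)|/16\le1+\mu|H(x)|$, which gives $|H(x)|\le32$. In particular, $|n(x)-n(y)|_1\le L$.

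Conditionally on $t$, the mean of $F(x)F(y)$ is exactly the term of (12) with index $n(x)-n(y)$, evaluated at $x-y$. If all terms vanish at $x-y$, there is no bias.

Otherwise, let $n$ index the unique nonzero term. Then $|x-y-Zn|\le\rho$, so $|Zn|\le3$, and (11) gives $|n|_1\le18$. For every $f$,
$$|\langle x-y,z_f\rangle-n_f|\le\xi:=18\mu+\rho.$$
Outside $H(x)\cup H(y)$, this forces $n_f=0=n_f(x)-n_f(y)$. For each of the at most $64$ other indices, $n_f(x)-n_f(y)\ne n_f$ has probability at most $2\xi$ over $t$. The bias is therefore at most $128\xi\le\varepsilon$.

*The running time.* It suffices to find $H(x)$. At most $64q$ coordinates of $x$ have magnitude at least $1/(8\sqrt q)$; call them large. The other coordinates contribute at most $1/8$ in absolute value to any $\langle x,z_f\rangle$. By Cauchy–Schwarz, the graph of each $f\in H(x)$ contains at least $q/64$ large coordinates.

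Given $N$ points of $\mathbb F_q^2$, the Guruswami–Sudan algorithm [20] lists all polynomials of degree at most $r$ that pass through more than $\sqrt{rN}$ of them, in time polynomial in $N$ and $q$. Since $q/64>\sqrt{64qr}$, its output on the large coordinates contains $H(x)$. □

## 6 Conclusion

For arbitrary symmetric convex domains, Bochner's theorem becomes approximately valid at a radius given by the vector balancing constant, up to polylogarithmic factors. Above that radius, a window chosen independently of the kernel is enough. Below it, the worst-case cost of Fourier approximation grows exponentially, and for $\ell_1$ and $\ell_2$ normalization we have determined the exponent up to constants.

Our lower bounds also cover kernels that are only required to be positive definite on a sphere. The upper bounds need positivity on a solid body, so they do not replace the analysis of polynomial kernels in [2]. By Rudin's theorem [7], the hard kernels on Euclidean balls cannot be radial. It remains open to close the logarithmic gap in Corollary 1, and to extend the efficient construction of Theorem 4 from radii of order $d^{1/4}$ to radii of order $\sqrt d$.

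## References

[1] A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NIPS*, 2007.

[2] J. Pennington, F. X. Yu and S. Kumar. Spherical random features for polynomial kernels. *NIPS*, 2015.

[3] F. Liu, X. Huang, Y. Chen and J. A. K. Suykens. Fast learning in reproducing kernel Krein spaces via signed measures. arXiv:2006.00247.

[4] M. G. Krein. Sur le problème du prolongement des fonctions hermitiennes positives et continues. *Doklady Akad. Nauk SSSR*, 26, 1940.

[5] A. Calderón and R. Pepinsky. On the phases of Fourier coefficients for positive real periodic functions. In *Computing Methods and the Phase Problem in X-Ray Crystal Analysis*, 1952.

[6] W. Rudin. The extension problem for positive-definite functions. *Illinois J. Math.*, 7, 1963.

[7] W. Rudin. An extension theorem for positive-definite functions. *Duke Math. J.*, 37, 1970.

[8] P. Jorgensen, S. Pedersen and F. Tian. Extensions of positive definite functions: applications and their harmonic analysis. arXiv:1507.02547.

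[9] K. Fang and H. Fawzi. The sum-of-squares hierarchy on the sphere, and applications in quantum information theory. arXiv:1908.05155.

[10] A. T. Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas and J. Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638.

[11] W. Banaszczyk. Balancing vectors and convex bodies. *Studia Math.*, 106, 1993.

[12] D. Dadush, A. Nikolov, K. Talwar and N. Tomczak-Jaegermann. Balancing vectors in any norm. *FOCS*, 2018.

[13] D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoret. Comput. Sci.*, 259, 2001.

[14] G. Schoenebeck. Linear level Lasserre lower bounds for certain k-CSPs. *FOCS*, 2008.

[15] R. B. Blackman and J. W. Tukey. *The Measurement of Power Spectra*. Dover, 1958.

[16] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 133, 1968.

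[17] C. A. Rogers and G. C. Shephard. Convex bodies associated with a given convex body. *J. London Math. Soc.*, 33, 1958.

[18] A. Naor. Extension, separation and isomorphic reverse isoperimetry. arXiv:2112.11523.

[19] R. A. DeVore. Deterministic constructions of compressed sensing matrices. *J. Complexity*, 23, 2007.

[20] V. Guruswami and M. Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Trans. Inform. Theory*, 45, 1999.

[21] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

# Supplementary Material

## Proof of Lemma 6

The argument follows [12]. It uses two standard results, both of which can be found in [21].

- **Pisier's $K$-convexity bound.** For every $d\times d$ matrix $T$,
$$E\sup_{y\in Y}\langle y,Tg\rangle\le C\log(2d)\,\sup\{\mathrm{tr}(T^\top H):\ell(H)\le1\}.$$
- **Urysohn's inequality.** For every convex body $P\subset\mathbb R^k$,
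$$\mathrm{vol}_k(P)^{1/k}\le\frac Ck\,E\sup_{y\in P}\langle y,g\rangle.$$

*Reduction to an average.* The function $M\mapsto\ell(M^{-1/2})$ is convex on positive definite matrices. Indeed, $\ell$ is a norm that is invariant under right multiplication by orthogonal matrices. By duality,
$$\ell(M^{-1/2})=\sup_T\mathrm{tr}\big((TM^{-1}T^\top)^{1/2}\big)=\sup_T\mathrm{tr}\big((T^{-\top}MT^{-1})^{-1/2}\big),$$
where $T$ ranges over the invertible matrices with $\mathrm{tr}(TH)\le\ell(H)$ for all $H$. Each term on the right is convex in $M$, because $x\mapsto x^{-1/2}$ is convex.

Thus $\mathcal M=\{M\succ0:\ell(M^{-1/2})\le1\}$ is convex. The set $\mathcal S=\mathrm{conv}\{uu^\top:u\in X\}$ is convex and compact. The minimax theorem gives
$$\inf_{M\in\mathcal M}\max_{u\in X}u^\top Mu=\max_{\Sigma\in\mathcal S}\inf_{M\in\mathcal M}\mathrm{tr}(\Sigma M).$$
It suffices to bound the right side by $CV^2\log^5(2d)$, since we may then take $A=M^{-1/2}$.

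Fix $\Sigma\in\mathcal S$. Averaging it with an invertible member of $\mathcal S$ loses at most a factor of $2$, so we may assume it is invertible. After a linear change of coordinates, $\Sigma=I$. There is then a finitely supported random vector $u\in X$ with $E\,uu^\top=I$.

*The optimal ellipsoid.* Let $A$ minimize $\lambda=\|A^{-1}\|_F^2$ on the compact set $\{\ell(A)\le1\}$, where singular matrices have value $+\infty$. We must bound $\lambda$. By scaling and polar decomposition, we may assume $\ell(A)=1$ and $A\succ0$. For any matrix $H$ and small $t>0$, minimality gives
$$\|(A+tH)^{-1}\|_F^2\,\big(1+t\ell(H)\big)^2\ge\lambda.$$
Differentiating at $t=0$ yields $\mathrm{tr}(A^{-3}H)\le\lambda\,\ell(H)$. The $K$-convexity bound now gives
$$E\sup_{y\in Y}\langle A^{-3}y,g\rangle\le C\lambda\log(2d).$$

*Comparison with volume.* Let $b_1\ge\dots\ge b_d$ be the eigenvalues of $A^{-1}$, and let $\pi_k$ project onto the first $k$ eigenvectors. Orthogonal projection does not increase Gaussian mean width. Applying Urysohn's inequality to $A^{-3}\pi_kY$ therefore gives
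$$\mathrm{vol}_k(\pi_kY)^{1/k}\le\frac{C\lambda\log(2d)}{k\,b_k^3}.$$

Independent copies of $u$ satisfy $E\det(\pi_ku_1,\dots,\pi_ku_k)^2=k!$. Choose $u_1,\dots,u_k\in X$ for which this determinant has absolute value at least $\sqrt{k!}$. The map $a\mapsto\sum_ia_i\pi_ku_i$ sends the set in (2) into $\pi_kY$. Hence
$$V\ge\frac{(k!)^{1/(2k)}}{\mathrm{vol}_k(\pi_kY)^{1/k}}\ge\frac{c\,k^{3/2}b_k^3}{\lambda\log(2d)}.$$
Equivalently, $b_k^2\le k^{-1}\big(CV\lambda\log(2d)\big)^{2/3}$. Summing over $k$ gives
$$\lambda\le C\log(2d)\,\big(V\lambda\log(2d)\big)^{2/3},$$
and therefore $\lambda\le CV^2\log^5(2d)$. □
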